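# OPTIMALITY UP TO A CONSTANT OF THE KMT COUPLING IN REPARAMETRIZATION-INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

Call a seminorm on functions on $[0,1]$ invariant if it is lower semicontinuous for pointwise convergence and does not increase under composition with nondecreasing maps. The supremum and $p$-variation norms are examples. Let the uniform empirical process $\alpha_n=n^{1/2}(U_n-U)$ and a Brownian bridge $B$ be joined by the Komlós–Major–Tusnády construction. We prove that for an absolute constant $C$, with probability tending to 1,
$$\|\alpha_n-B\|\le C\|n^{1/2}(G-U)-B\|$$
for all invariant seminorms and all nondecreasing functions $G$ at once. We also find the least expected error over all couplings, for every invariant seminorm and every $n\ge2$. Up to absolute constant factors it is $n^{-1/2}\|\rho_J\|+E\|B-[B]_J\|$, where $J=\lfloor\log_2n\rfloor$, $\rho_J$ is the dyadic ruler function and $[B]_J$ interpolates $B$ linearly with mesh $2^{-J}$.

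*AMS subject classifications.* Primary 60F17, 62G30; secondary 26A45.
*Key words and phrases.* Brownian bridge, strong approximation, generalized variation, monotone approximation.

## 1. Introduction.

Take a sample of size $n$ from the uniform law on $[0,1]$, whose distribution function (d.f.) is $U(t)=t$. Write $U_n$ for the empirical d.f. and $\alpha_n:=n^{1/2}(U_n-U)$. Donsker [2] identified the limit of $\alpha_n$ as a Brownian bridge $B$. Komlós, Major and Tusnády [12] gave a joint law, the *KMT coupling*, under which $\sup|\alpha_n-B|$ has the best possible order $n^{-1/2}\log n$. For proofs see Mason and van Zwet [14] and Bretagnolle and Massart [1].

Dudley [3] extended Donsker's theorem to $p$-variation norms with $p>2$, and Qian [15] found the growth of the $p$-variation of $\alpha_n$ for $1\le p\le2$. Huang and Dudley [10] showed that for $2<p<\infty$ the best order of approximation in $p$-variation norm is $n^{1/p-1/2}$. Their lower bound comes from the jumps of $U_n$, and their upper bound again comes from the KMT coupling.

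So one construction has the optimal order in quite different norms. These norms share the property that makes the result of [10] distribution-free: they do not increase under a monotone change of variable. We ask whether that property alone makes the KMT coupling optimal in order, and what the speed of convergence then is.

An *invariant seminorm* is a functional on all $f:[0,1]\to\mathbb R$ of the form
$$\|f\|=\sup_{\mu\in M}\Big|\int f\,d\mu\Big|\in[0,\infty],\tag{1.1}$$
where $M$ is a nonempty set of finitely supported signed measures, such that
$$\|f\circ h\|\le\|f\|\quad\text{for all nondecreasing }h:[0,1]\to[0,1].\tag{1.2}$$
By the Hahn–Banach theorem, (1.1) only asks that the seminorm be lower semicontinuous for pointwise convergence. Examples are the supremum norm, the $p$-variation norms for $p\ge1$, their Orlicz analogues, and Waterman's variation norms [17]. Each finitely supported $\mu$ gives a further example, $\sup_h|\int f\circ h\,d\mu|$. Frosini and Landi [6] studied norms of this last kind, and invariant norms in general, on $C^1$ functions.

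For $J\ge1$ let $[f]_J$ be the linear interpolation of $f$ at the multiples of $2^{-J}$ (this is $[f]_{J-1}$ in [10]). Define the *ruler function* by $\rho_J(0):=\rho_J(1):=0$ and
$$\rho_J(t):=\#\{j\in\{1,\dots,J\}:2^jt\in\mathbb Z\},\qquad0<t<1.$$
It vanishes except at $2^J-1$ *marks*, of which $2^{J-b}$ have height $b$, for $b=1,\dots,J$. Here is the answer to both questions.

**THEOREM 1.** *There is an absolute constant $C$ with the following properties. Let $n\ge2$, let $J:=\lfloor\log_2n\rfloor$, and let $(\alpha_n,B)$ have the KMT coupling.*

(a) *There are random variables $Z_n$, with $P(Z_n>z)\le Ce^{-z/C}$ for $z\ge0$ and $P(Z_n>C)\to0$ as $n\to\infty$, such that almost surely, for all invariant seminorms,*
$$\|\alpha_n-[B]_J\|\le Z_n\,n^{-1/2}\|\rho_J\|.\tag{1.3}$$

(b) *On an event whose probability tends to $1$ as $n\to\infty$, for all invariant seminorms and all nondecreasing $G:[0,1]\to\mathbb R$,*
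$$\|\alpha_n-B\|\le C\|n^{1/2}(G-U)-B\|.\tag{1.4}$$

(c) *Given an invariant seminorm, put*
$$\varepsilon_n:=n^{-1/2}\|\rho_J\|+E\|B-[B]_J\|.\tag{1.5}$$
*Then $E\|\alpha_n-B\|\le C\varepsilon_n$ for the KMT coupling, and $E\|\alpha_n-B\|\ge\varepsilon_n/C$ for every coupling.*

In (b), both the seminorm and $G$ may be chosen after seeing $B$. Thus the KMT empirical d.f. is, within a constant factor, a best monotone approximation to $U+n^{-1/2}B$ in all these seminorms simultaneously. Moving, reweighting or smoothing the sample points cannot improve the order, as long as the resulting measure is nonnegative.

Neither term of (1.5) can be dropped. For the supremum norm the first has order $n^{-1/2}\log n$ and the second only $(n^{-1}\log n)^{1/2}$. For 2-variation the first is bounded and the second is infinite.

For a function $f$ on $\mathbb R$, let $\|f\|$ be the supremum of $\|f\circ h\|$ over nondecreasing $h:[0,1]\to\mathbb R$. For any d.f. $F$ we can take $F_n=U_n\circ F$, and then $\|n^{1/2}(F_n-F)-B\circ F\|\le\|\alpha_n-B\|$. If $F$ is continuous, equality holds almost surely, by (1.1) and the continuity of $\alpha_n-B$ at 0 and 1. So the upper bound in (c) holds for all $F$, and the lower bound for all continuous $F$.

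For many seminorms the rate is explicit. Let $|\cdot|_S$ be a norm on finitely supported real sequences that is unchanged by permutations and changes of sign. The associated *symmetric variation* is
$$\|f\|_S:=\sup\big\{|(f(t_k)-f(t_{k-1}))_{k\le m}|_S:\ 0\le t_0<\dots<t_m\le1,\ m\ge1\big\}.$$
We write $\asymp$ for equality up to constant factors.

**COROLLARY 1.** *For $n\ge2$ let $e_n$ be the infimum of $E\|\alpha_n-B\|_S$ over all couplings, and let $\lambda_S(n):=|(\log(en/k))_{k\le n}|_S$. For an absolute constant $C$,*
$$C^{-1}\lambda_S(n)\le n^{1/2}e_n\le C\sum_{k\ge0}2^{-k/2}\lambda_S(2^kn).\tag{1.6}$$
*In particular:*

(i) *For $p$-variation with $2<p_0\le p\le\infty$, $e_n\asymp\min(p,\log n)\,n^{1/p-1/2}$, with constants depending only on $p_0$.*

(ii) *If $|x|_S$ is the sum of the $m$ largest $|x_k|$, with $1\le m\le n$, then $e_n\asymp n^{-1/2}m\log(en/m)$, with absolute constants.*

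(iii) *For harmonic variation, where $|x|_S=\sum x_k^*/k$ and $x^*$ is the decreasing rearrangement of $(|x_k|)$, $e_n\asymp n^{-1/2}(\log n)^2$.*

Part (i) joins the rates of [10] and [12]. Part (ii) is also the rate for the empirical process indexed by unions of $m$ intervals. Theorem 1(a) is not a formal consequence of its special case for symmetric variations, as the next fact shows.

**PROPOSITION 1.** *There is an absolute constant $C$ such that for each $J\ge4$ some function $f$ satisfies $\|f\|_S\le C\|\rho_J\|_S$ for all $S$, while for some invariant seminorm $0<\|\rho_J\|<\infty$ and $\|f\|\ge C^{-1}(\log J)\|\rho_J\|$.*

Koltchinskii [11] and Rio [16] bounded the KMT error over classes of functions by means of Haar expansions and entropy conditions. Lemma 5 below is an exponential bound of the kind used there and in [1]. Lower bounds that use only the positivity of the empirical measure were developed by L. Huang, Lin, Wang and Pang [9]. They showed that such bounds have the right order for the supremum norm on the line and for a range of smoothness classes, but not for very smooth classes. Our Lemma 7 uses the same obstruction, with increments of Erdős–Rényi type [4] arranged in a prescribed order. The main new step is Lemma 4, which writes the interpolated KMT error as an average of step functions controlled by the ruler.

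Sections 2 and 3 are deterministic. Section 4 contains the estimates for the KMT coupling, Section 5 completes the proof of Theorem 1, and Section 6 treats symmetric variations. Throughout, $\|\cdot\|$ is any invariant seminorm and $C$ is an absolute constant that may change from line to line.

## 2. Step functions and the ruler.

By (1.1), if $f(t)=\int f_u(t)\,du$ for each $t$ and $\|f_u\|\le b(u)$ with $b$ measurable, then
$$\|f\|\le\int b(u)\,du.\tag{2.1}$$
The same holds for pointwise convergent series.

If $f$ is right-continuous, then $\|f\|=\sup_k\|f\circ h_k\|$, where $h_k(t):=\lceil kt\rceil/k$. Each term is a lower semicontinuous function of finitely many values of $f$. So the seminorms whose expectations we take are measurable.

In this section intervals can be of any type, including single points. They lie in $[0,1]$, and all sums are finite.

**LEMMA 1.** *Let $A_1,\dots,A_m$ be disjoint intervals, listed from left to right. Let $0\le s_1\le t_1\le s_2\le\dots\le t_m\le1$ and $|a_k|\le|f(t_k)-f(s_k)|$. Then $\|\sum a_k1_{A_k}\|\le2\|f\|$.*

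PROOF. By convexity we can assume $a_k=\pm(f(t_k)-f(s_k))$. On $A_k$ set $(h,h'):=(t_k,s_k)$ or $(s_k,t_k)$, according to the sign. At a point outside $\bigcup A_k$, set $h:=h':=t_k$ if $A_k$ is the last interval to its left, and $h:=h':=s_1$ if there is none. Both maps are nondecreasing, and $f\circ h-f\circ h'=\sum a_k1_{A_k}$. Now apply (1.2). $\square$

The next condition resembles Kraft's inequality for order-preserving codes (Gilbert and Moore [8]).

**LEMMA 2.** *If the intervals $A_k$ are disjoint and $\sum e^{|a_k|}\le2^{J+3}$, then $\|\sum a_k1_{A_k}\|\le C\|\rho_J\|$.*

PROOF. List the intervals from left to right and put $b_k:=\lfloor|a_k|\rfloor+1$. Then $\sum2^{b_k-1}\le2^{J+3}$. So we can select successive disjoint runs of consecutive marks of $\rho_{J+4}$, the $k$th run having $2^{b_k-1}$ marks. That run contains a mark $l2^{-J-4}$ with $l$ divisible by $2^{b_k-1}$, whose height is at least $b_k$. The ruler vanishes between marks, so Lemma 1 gives the bound $2\|\rho_{J+4}\|$.

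The marks of $\rho_{j+1}$ in $(0,\frac12)$ have the same sequence of heights as the marks of $\rho_j$, and so do those in $(\frac12,1)$. The central mark has height $j+1\le2j$. Three applications of Lemma 1 give $\|\rho_{j+1}\|\le8\|\rho_j\|$, which finishes the proof. $\square$

We will use this in the following form, where longer steps are allowed to be higher.

**LEMMA 3.** *Let $\chi\ge0$ be bounded and measurable on $[0,1]$, let $0<c\le\frac12$, and let $\Lambda:=\int_0^1e^{c\chi}dt$. Let $Q_k$ be disjoint intervals of lengths $|Q_k|\ge2^{-J}$, and suppose*
$$|a_k|\le\log_2(2^{J+1}|Q_k|)+\inf_{Q_k}\chi .$$
*Then for any intervals $A_k\subset Q_k$,*
$$\Big\|\sum a_k1_{A_k}\Big\|\le Cc^{-1}(1+\log\Lambda)\|\rho_J\|.$$

PROOF. Put $b:=c/(1+\log\Lambda)$, so that $b\le c<\log2$. By the hypothesis and Jensen's inequality,
$$\sum e^{b|a_k|}\le2^{J+1}\sum\int_{Q_k}e^{b\chi}dt\le2^{J+1}\Lambda^{b/c}\le2^{J+1}e.$$
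Apply Lemma 2 to the numbers $ba_k$. $\square$

## 3. Piecewise linear functions as averages of step functions.

Let $\mathcal D_j$ be the set of dyadic intervals $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$, which form *generation* $j$. For $I=(a,b]$ put
$$f(I):=f(b)-f(a),\qquad f_I:=f\Big(\frac{a+b}2\Big)-\frac{f(a)+f(b)}2.$$
Let $T_I$ be the symmetric tent function of height 1 with base $I$. If $f(0)=f(1)=0$, then
$$[f]_J=\sum_{j=0}^{J-1}\sum_{I\in\mathcal D_j}f_IT_I.\tag{3.1}$$

We will average over translated dyadic grids, a device familiar from Garnett and Jones [7]. For $\delta=2^{-j}$ and $0\le u<1$ let
$$h_{\delta,u}(t):=\delta\big(\lfloor(t+u)/\delta\rfloor-\lfloor u/\delta\rfloor\big).$$
This nondecreasing map fixes the multiples of $\delta$ and sends any other $t$ to one of the two adjacent multiples. Its mean over $u$ is $t$. Therefore
$$[f]_j=\int_0^1f\circ h_{\delta,u}\,du,\qquad\text{and so}\qquad\|[f]_j\|\le\|f\|.\tag{3.2}$$

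Fix $J$, a function $f$ with $f(0)=f(1)=0$, and a number $K\ge1$. For each $i\ge0$ with $2^i\le J$, put
$$L_i:=2^i,\qquad\delta_i:=2^{L_i-1-J}.$$
*Block* $i$ consists of the dyadic intervals of the generations $j\ge0$ with $L_i\le J-j<2L_i$. Let $\phi_i$ be the part of the sum (3.1) coming from block $i$. It is linear between multiples of $\delta_i$. Setting $g_i:=\phi_i\circ h_{\delta_i,u}$, we get from (3.2)
$$[f]_J=\int_0^1\sum_ig_i\,du.\tag{3.3}$$

For fixed $u$, call the nonempty sets $[m\delta_i-u,(m+1)\delta_i-u)\cap[0,1]$, $m\in\mathbb Z$, the *cells of order* $i$. Each lies within one cell of every higher order. The function $g_i$ is constant on each cell of order $i$ and vanishes on those containing 0 or 1. The other cells of order $i$ have length $\delta_i$.

For $t>0$, the point $h_{\delta_i,u}(t)$ is in the closure of the dyadic interval of length $\delta_i$ containing $t$. A tent $T_I$ of block $i$ vanishes there unless $t\in I$. Hence
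$$g_i(t)=\sum_{I\text{ in block }i,\ I\ni t}\tau_If_I,\qquad\tau_I:=T_I(h_{\delta_i,u}(t))\in[0,1].\tag{3.4}$$
This sum is over at most $L_i$ nested intervals.

Let $R_i(t)$ be the sum of $|f_I|$ over the intervals $I\ni t$ in blocks $0,\dots,i$. There are fewer than $2L_i$ of them. Finally, define the following functions of $(t,u)$:
$$\bar g_i:=g_i1_{\{|g_i|\le KL_i\}},\qquad w_i:=\Big(\frac{\bar g_i^{\,2}}{L_i}-\sqrt{L_i}\Big)^+,\qquad\chi_i:=\max\big(w_i,\ R_i1_{\{R_i>KL_i\}}\big).\tag{3.5}$$

**LEMMA 4.** *Let $\chi(t,u)$ be bounded and measurable, with $\chi\ge\chi_i$ for all $i$. Let $0<c\le\frac12$ and $\Lambda:=\int_0^1\int_0^1e^{c\chi}\,dt\,du$. Then*
$$\|[f]_J\|\le CKc^{-1}(1+\log\Lambda)\|\rho_J\|.$$

PROOF. Fix $u$ and put $\Lambda_u:=\int_0^1e^{c\chi(t,u)}dt$. By (3.3), (2.1) and the concavity of the logarithm, it is enough to prove
$$\Big\|\sum_ig_i\Big\|\le CKc^{-1}(1+\log\Lambda_u)\|\rho_J\|.\tag{3.6}$$

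First consider $g:=\sum_i(g_i-\bar g_i)$. If $g(t)\ne0$, take the largest $i$ with $|g_i(t)|>KL_i$. By (3.4), $R_i(t)>KL_i$ and $|g(t)|\le R_i(t)$. Thus $|g|\le\chi$. Also, $g$ is constant on cells of order 0 and vanishes on those containing 0 or 1. Lemma 3 bounds $\|g\|$ by the right side of (3.6).

For the truncated terms let $w_i^*:=\max_{l\ge i}w_l$. This is constant on cells of order $i$, and $w_i^*\le\chi$. We claim that at every $t$,
$$\sum_i\frac{|\bar g_i|}{L_i+w_i^*}\le K':=2K+11.\tag{3.7}$$
Put $q_i:=w_i^*/L_i$, so that $q_{i+1}\le q_i/2$. Since $|\bar g_i|\le KL_i$, the terms with $q_i\ge1$ add up to at most $\sum_{q_i\ge1}K/q_i\le2K$. By (3.5) we also have $|\bar g_i|\le(L_iw_i^*)^{1/2}+L_i^{3/4}$. So the remaining terms add up to at most
$$\sum_{q_i<1}q_i^{1/2}+\sum_iL_i^{-1/4}\le\sum_{k\ge0}(2^{-k/2}+2^{-k/4})<11.$$
This proves (3.7).

The numbers $\theta_i:=|\bar g_i|/(K'(L_i+w_i^*))$ thus have sum at most 1. We use them as probabilities for selecting a single block at each point, starting from the coarsest. For $0\le v<1$ let
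$$\Psi_v:=\sum_i\operatorname{sgn}(\bar g_i)\,(L_i+w_i^*)\,1\Big\{\sum_{l>i}\theta_l\le v<\sum_{l\ge i}\theta_l\Big\}.$$
Then $\sum_i\bar g_i=K'\int_0^1\Psi_v\,dv$.

The $i$th term of $\Psi_v$ is constant on cells of order $i$, and at each $t$ at most one term is nonzero. Hence $\Psi_v$ is a linear combination of indicators of disjoint cells. A cell $Q$ of order $i$ that occurs contains neither 0 nor 1, so $\log_2(2^{J+1}|Q|)=L_i$. Its coefficient has absolute value $L_i+w_i^*\le L_i+\inf_Q\chi(\cdot,u)$. By Lemma 3,
$$\|\Psi_v\|\le Cc^{-1}(1+\log\Lambda_u)\|\rho_J\|$$
for all $v$. Now (2.1) gives (3.6). $\square$

## 4. The KMT construction and its coefficients.

We recall the construction; see [12] or [10], Section 4. Given a Brownian bridge $B$, the variables $Y_I:=2|I|^{-1/2}B_I$, for dyadic $I$, are independent $N(0,1)$. Let $\Phi$ be the standard normal d.f. Put $N_{(0,1]}:=n$. If $I$ has left and right halves $I^-$ and $I^+$, let $N_{I^-}$ be the $\Phi(Y_I)$-quantile of the binomial law $b(N_I,\frac12)$, and let $N_{I^+}:=N_I-N_{I^-}$. The relations $nU_n(I)=N_I$ almost surely determine a uniform empirical d.f. $U_n$, which is a function of $B$.

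Let $D:=n^{1/2}(\alpha_n-B)$. Its coefficients are
$$D_I=\eta_I+\tfrac12\Delta_IY_I,\qquad\eta_I:=N_{I^-}-\tfrac12N_I-\tfrac12\sqrt{N_I}\,Y_I,\qquad\Delta_I:=\sqrt{N_I}-\sqrt{n|I|}.\tag{4.1}$$
This decomposition is also used in [10]. Tusnády's lemma ([1], Lemma 4) states that
$$|\eta_I|\le1+Y_I^2/8.\tag{4.2}$$

Let $\mathcal F_j$ be generated by the $Y_I$ of generations less than $j$. For $I\in\mathcal D_j$, the variable $\Delta_I$ is $\mathcal F_j$-measurable, $Y_I$ is independent of $\mathcal F_j$, and $E(\eta_I\mid\mathcal F_j)=0$. We will need this centering as well as (4.2).

**LEMMA 5.** *There is an absolute constant $C_0$ such that for any family $\mathcal I$ of $L$ nested dyadic intervals, any numbers $\tau_I\in[-1,1]$ and any $|\lambda|\le\frac16$,*
$$E\exp\Big(\lambda\sum_{I\in\mathcal I}\tau_ID_I\Big)\le\exp(C_0\lambda^2L).$$

PROOF. Include $\mathcal I$ in a chain $I_0\supset I_1\supset\cdots$ with $I_j\in\mathcal D_j$, and write $N_j,\Delta_j$ for $N_{I_j},\Delta_{I_j}$. Put $\zeta_j:=\sqrt{N_j}-\sqrt{N_{j-1}/2}$. If $N_{j-1}=0$ then $\zeta_j=0$, and otherwise
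$$\zeta_j^2\le\frac{(2N_j-N_{j-1})^2}{2N_{j-1}}.$$
Given $\mathcal F_{j-1}$, the variable $2N_j-N_{j-1}$ has the law of a sum of $N_{j-1}$ independent symmetric signs. A sum $X$ of $N\ge1$ such signs satisfies $E\exp(sX^2/N)\le(1-2s)^{-1/2}$ for $0<s<\frac12$ ([10], Lemma 12). Taking $s=\frac14$ and using Jensen's inequality,
$$E\big(\exp(a\zeta_j^2)\mid\mathcal F_{j-1}\big)\le2^a,\qquad0\le a\le\tfrac12.$$

We have $\Delta_0=0$ and $\Delta_j=2^{-1/2}\Delta_{j-1}+\zeta_j$. The Cauchy–Schwarz inequality gives $\Delta_j^2\le4\sum_{k=1}^j2^{-(j-k)/2}\zeta_k^2$. Thus $\sum_{\mathcal I}\Delta_I^2\le\sum_kv_k\zeta_k^2$ for nonrandom $v_k\in[0,16]$ with $\sum v_k\le16L$. Successive conditioning yields
$$E\exp\Big(s\sum_{\mathcal I}\Delta_I^2\Big)\le2^{16sL},\qquad0\le s\le\tfrac1{32}.\tag{4.3}$$

For $I\in\mathcal D_j$ and $|s|\le1$, centering and (4.2) give
$$E(e^{s\eta_I}\mid\mathcal F_j)\le1+\tfrac12s^2E(\eta_I^2e^{|\eta_I|}\mid\mathcal F_j)\le e^{Cs^2}.$$
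By (4.1) and the Cauchy–Schwarz inequality, there is an absolute $C_1$ with
$$E(e^{sD_I}\mid\mathcal F_j)\le\exp(C_1s^2+s^2\Delta_I^2/4),\qquad|s|\le\tfrac12.$$
Conditioning successively again,
$$E\exp\sum_{\mathcal I}\big(2\lambda\tau_ID_I-4C_1\lambda^2-\lambda^2\Delta_I^2\big)\le1.$$
One more use of the Cauchy–Schwarz inequality, with (4.3) for $s=\lambda^2$, bounds the expectation in the lemma by $\exp(2C_1\lambda^2L)\,2^{8\lambda^2L}$. $\square$

Now take $J=\lfloor\log_2n\rfloor$ and $f=D$ in Section 3. Let $N(t):=N_I$ for $t\in I\in\mathcal D_J$, with $N(0):=0$, and put
$$\chi:=\max(N,\chi_0,\chi_1,\dots),\qquad\Lambda_n:=\int_0^1\int_0^1e^{c\chi}\,dt\,du.\tag{4.4}$$

**LEMMA 6.** *There are absolute constants $K\ge1$, $c\in(0,\frac12]$ and $C_2$ such that $E\Lambda_n\le C_2$ for all $n\ge2$, and $P(\Lambda_n>C_2+2)\to0$ as $n\to\infty$.*

PROOF. Fix $(t,u)$. Summing the bound of Lemma 5 over all choices of signs gives
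$$Ee^{R_i/6}\le(2e^{C_0/36})^{2L_i}\le e^{KL_i/12}$$
for a suitable absolute $K\ge1$. So $P(R_i>s)\le e^{-s/12}$ for $s\ge KL_i$. It follows that for all $s\ge0$,
$$P(R_i1_{\{R_i>KL_i\}}>s)\le e^{-(s+L_i)/24}.$$

Let $a:=\min(1/(6K),1/(2C_0))$. For $0<x\le KL_i$, apply Lemma 5 to (3.4) with $\lambda=\pm ax/L_i$ to get
$$P(|\bar g_i|>x)\le2\exp(-ax^2/(2L_i)).$$
For $x>KL_i$ the probability is 0. Hence $P(w_i>s)\le2\exp(-a(s+\sqrt{L_i})/2)$ for $s\ge0$.

Combining these bounds, for a small absolute $c$ we have $P(\chi_i>s)\le3\exp(-8c(s+\sqrt{L_i}))$ for all $s\ge0$. Integration gives
$$E(e^{4c\chi_i}-1)\le3\exp(-8c\sqrt{L_i}).\tag{4.5}$$
Also $N(t)$ is binomial with mean less than 2, so $Ee^{4cN(t)}\le C$. Summing over $i$ gives $Ee^{4c\chi}\le C_2$, uniformly in $n,t,u$. In particular $E\Lambda_n\le C_2$.

For the last assertion fix $i_0$, and define $\Lambda_n'$ as in (4.4) using $\chi':=\max(N,\chi_0,\dots,\chi_{i_0})$. Then $\Lambda_n'\le\Lambda_n$, and by (4.5),
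$$E(\Lambda_n-\Lambda_n')\le3\sum_{i>i_0}\exp(-8c\,2^{i/2}).\tag{4.6}$$
For large $n$ let $j_0:=J-2L_{i_0}\ge1$. Then $\Lambda_n'$ is the average over $I\in\mathcal D_{j_0}$ of
$$H_I:=|I|^{-1}\int_I\int_0^1e^{c\chi'}du\,dt,$$
and $EH_I^4\le C_2$. By (3.4), $H_I$ is a function of $N_I$ and the family $(Y_{I'})_{I'\subset I}$. These families are independent of each other and of all counts of generation $j_0$.

Le Cam's inequality [13] puts $b(n,q)$ within $nq^2$ of the Poisson law with mean $nq$ in total variation. For distinct $I,I'\in\mathcal D_{j_0}$, apply it to $N_I$, to $N_{I'}$ and to $N_I+N_{I'}$. Given this sum, $N_I$ is binomial with parameter $\frac12$, and splitting a Poisson variable in that way gives independent Poisson variables. So the law of $(N_I,N_{I'})$ is within $\beta:=6n4^{-j_0}$ of the product of its marginals.

The same is then true of $(H_I,H_{I'})$. Couple this pair with an independent pair so that they differ with probability at most $\beta$. The fourth moment bound and the Cauchy–Schwarz inequality give $|\operatorname{Cov}(H_I,H_{I'})|\le C\beta^{1/2}$. Therefore
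$$\operatorname{Var}\Lambda_n'\le C(2^{-j_0}+\beta^{1/2})\to0,$$
and $P(\Lambda_n'>C_2+1)\to0$. By Markov's inequality, $\limsup_nP(\Lambda_n>C_2+2)$ is at most the right side of (4.6). Let $i_0\to\infty$. $\square$

## 5. Approximation by monotone functions.

Let $V:=nU+n^{1/2}B$, and for nondecreasing $G$ put $D^G:=nG-V$. Thus $D=D^{U_n}$. Wherever $V$ falls, $D^G$ rises by at least as much.

Let $b_1,b_2,\dots$ be the heights of the $2^J-1$ marks of $\rho_J$, from left to right. For $y\ge1$, let $\Omega_y$ be the event that there are points $0\le s_1\le t_1\le s_2\le\dots\le1$ with
$$V(t_k)-V(s_k)\le-\frac{b_k}{100y},\qquad k=1,\dots,2^J-1.$$
By compactness this is a closed condition on $B\in C[0,1]$. Lemma 1 shows that on $\Omega_y$, for all invariant seminorms and all nondecreasing $G$,
$$\|\rho_J\|\le200y\,\|D^G\|.\tag{5.1}$$

**LEMMA 7.** *There is an absolute $C$ such that $1-P(\Omega_y)\le2\exp(-y^2n^{3/4}/C)$ for all $y\ge C$ and $n\ge2$.*

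PROOF. Write $n^{1/2}B(t)=W(nt)-tW(n)$ for a Brownian motion $W$ on $[0,\infty)$. Put $\ell_k:=b_k/(100y^2)$. Starting at time 0, examine consecutive intervals of length $\ell_1$ until one is found on which the increment of $W$ is at most $-3y\ell_1$. From its right endpoint do the same with $\ell_2$, and so on.

The durations $\xi_k$ of these stages are independent. Each $\xi_k/\ell_k$ is geometric on $\{1,2,\dots\}$, with success probability
$$p_k=\Phi(-0.3\sqrt{b_k})\ge C^{-1}e^{-0.09b_k}.$$
Thus $m_k:=E\xi_k=\ell_k/p_k\le Cy^{-2}2^{b_k/4}$. Since $2^{J-b}$ marks have height $b$, there is an absolute $C_3$ with
$$\sum_km_k\le C_3ny^{-2},\qquad\max_km_k\le C_3n^{1/4}y^{-2}.$$
If $0\le\lambda m_k\le\frac12$, then
$$Ee^{\lambda\xi_k}=\frac{p_k}{e^{-\lambda\ell_k}-1+p_k}\le\frac1{1-\lambda m_k}\le e^{2\lambda m_k}.$$
Take $\lambda:=y^2n^{-1/4}/(2C_3)$. For $y^2\ge4C_3$ we get $P(\sum\xi_k>n)\le e^{-\lambda n/2}$. Also $P(W(n)<-yn)\le e^{-y^2n/2}$.

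Outside these two events, the successful intervals lie in $[0,n]$. Write them as $[ns_k,nt_k]$. Then
$$V(t_k)-V(s_k)\le\ell_k-3y\ell_k+y\ell_k\le-y\ell_k=-\frac{b_k}{100y},$$
so $\Omega_y$ occurs. $\square$

PROOF OF THEOREM 1. Let $G$ be nondecreasing. For $I=(a,b]\in\mathcal D_J$ and $0\le v<1$, the set
$$A_I(v):=\{t\in I:G(t)-G(a)>vG(I)\}$$
is an interval, possibly empty. Define $A_I'(v)$ in the same way from $[G]_J$. Then
$$G-[G]_J=\int_0^1\sum_{I\in\mathcal D_J}G(I)\big(1_{A_I(v)}-1_{A_I'(v)}\big)\,dv.\tag{5.2}$$

Take $K$ and $c$ from Lemma 6, and put $\Gamma:=1+\log\Lambda_n$. Lemmas 4 and 3, with Jensen's inequality in $u$ for the latter, give
$$\|[D]_J\|\le C\Gamma\|\rho_J\|,\qquad\Big\|\sum_{I\in\mathcal D_J}N_I1_{A_I}\Big\|\le C\Gamma\|\rho_J\|\tag{5.3}$$
for all intervals $A_I\subset I$. The variable $\Gamma$ does not depend on the seminorm. We have
$$n^{1/2}(\alpha_n-[B]_J)=[D]_J+n(U_n-[U_n]_J).$$
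So (5.3) and (5.2) for $G=U_n$ give (1.3) with $Z_n=C\Gamma$. The stated properties of $Z_n$ follow from Lemma 6 and Markov's inequality. This proves (a).

For a general nondecreasing $G$ and $I\in\mathcal D_J$,
$$nG(I)=D^G(I)-[D]_J(I)+N_I.$$
Insert this in (5.2), apply Lemma 1 to the first two terms, and use (5.3). The result is
$$n\|G-[G]_J\|\le4\|D^G\|+C\Gamma\|\rho_J\|.$$
Since $n^{1/2}(B-[B]_J)=n(G-[G]_J)-D^G+[D^G]_J$, it follows from (3.2) that
$$n^{1/2}\|B-[B]_J\|\le6\|D^G\|+C\Gamma\|\rho_J\|.\tag{5.4}$$

By Lemma 7, fix an absolute $y$ such that $P(\Omega_y)\ge\frac12$ for all $n\ge2$ and $P(\Omega_y)\to1$. Adding the bounds in (a) and (5.4) gives
$$\|D\|\le6\|D^G\|+C\Gamma\|\rho_J\|.$$
On $\Omega_y\cap\{\Lambda_n\le C_2+2\}$, the right side is at most $C\|D^G\|$ by (5.1). This proves (b).

The upper bound in (c) follows from (a), because $EZ_n\le C$. For the lower bound, let $U_n'$ be a uniform empirical d.f. having any joint law with $B$. The KMT sample and $\Gamma$ are functions of $B$, so (5.1) and (5.4) apply with $G=U_n'$. From (5.1),
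$$\|\rho_J\|\le400y\,E\|D^{U_n'}\|.$$
Taking expectations in (5.4) then gives $n^{1/2}E\|B-[B]_J\|\le CE\|D^{U_n'}\|$. These two inequalities prove (c). $\square$

## 6. Symmetric variations.

PROOF OF COROLLARY 1. We have the uniformly convergent expansion
$$B-[B]_J=\sum_{j\ge J}2^{-j/2-1}\sum_{I\in\mathcal D_j}Y_IT_I,$$
and $T_I=\int_0^11_{\{T_I>v\}}dv$. Apply Lemma 3 with $j$ in place of $J$, $c=\frac12$ and $\chi=|Y_I|$ on $I\in\mathcal D_j$. For every invariant seminorm this gives
$$E\|B-[B]_J\|\le C\sum_{j\ge J}2^{-j/2}\|\rho_j\|.\tag{6.1}$$

Let $b=(b_k)$ be the sequence of heights of $\rho_J$. The ruler vanishes between marks, and $|\rho_J(t)-\rho_J(s)|\le\rho_J(t)+\rho_J(s)$. Hence $|b|_S\le\|\rho_J\|_S\le2|b|_S$. For $k<2^J$, the $k$th largest height is $J-\lfloor\log_2k\rfloor\asymp\log(en/k)$. There are at most $2^J$ further terms in $\lambda_S(n)$, each at most 2, and they contribute at most $4|b|_S$. So
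$$\|\rho_J\|_S\asymp\lambda_S(n)\tag{6.2}$$
with absolute constants. Theorem 1(c), (6.1) and (6.2) give (1.6).

In case (i), $\lambda_S(n)\asymp n^{1/p}\min(p,\log n)$. The upper bound follows from $\log(en/k)\le\log(en)$ and $\int_0^1\log^p(e/x)\,dx\le(Cp)^p$. For the lower bound keep the first $\lceil ne^{-p}\rceil$ terms if $p\le\log n$, and the first term otherwise. In cases (ii) and (iii), summation gives $\lambda_S(n)\asymp m\log(en/m)$ and $\lambda_S(n)\asymp(\log n)^2$. The ratio $\lambda_S(2^kn)/\lambda_S(n)$ is at most $C(1+k)2^{k/p_0}$ in (i), and at most $C(1+k)^2$ in (ii) and (iii). So the two sides of (1.6) have the same order. $\square$

PROOF OF PROPOSITION 1. Let $d$ be the largest integer with $2^d+2\le J$. For $t\in[0,1]$ let $k(t):=\min(\lfloor2^Jt\rfloor,2^J-1)$, and number its binary digits from the least significant one, starting at 0. For $1\le i\le d$, let $\sigma_i(t):=-1$ if the digits in positions $2^i$ and $2^i+1$ are both 1, and $\sigma_i(t):=1$ otherwise. Under the uniform law on the grid $\{k2^{-J}:0\le k<2^J\}$, the $\sigma_i$ are independent with mean $\frac12$. Put
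$$\pi_i:=\prod_{l=i}^d\sigma_l,\qquad f:=\sum_{i=1}^d2^i\pi_i.$$

The function $\pi_i$ has fewer than $2^{J-2^i}$ jumps, each of size 2. So the sum of $m$ absolute increments of $f$ over nonoverlapping intervals is at most
$$\sum_i2^{i+1}\min(m,2^{J-2^i}).$$
This is at most $C2^J$ for all $m$. For $m\le2^J$ it is at most $Cm\log(e2^J/m)$, as one sees by splitting the sum where $2^i$ passes $\log_2(2^J/m)$. Ky Fan's dominance theorem [5] says that $|x|_S\le|x'|_S$ whenever $\sum_{k\le m}x_k^*\le\sum_{k\le m}(x')_k^*$ for all $m$. Hence $\|f\|_S\le C\lambda_S(2^J)\le C\|\rho_J\|_S$, by (6.2).

Let $\mu$ give mass $\pi_1(t)$ to each grid point $t$, and define the invariant seminorm $\|\phi\|:=\sup_h|\int\phi\circ h\,d\mu|$, with $h$ as in (1.2). Independence gives
$$\|f\|\ge\int f\,d\mu=2^J\sum_{i=1}^d2^i2^{-(i-1)}=2d\,2^J.$$
Taking $h\equiv\frac12$ shows that $\|\rho_J\|>0$.

Consider a group of $2^m$ grid points whose digits in positions $m$ and higher agree. On it the $\sigma_i$ remain independent, and those with $2^i+2\le m$ have mean $\frac12$. So its $\mu$-mass is at most $C2^m/(m+1)$ in absolute value. Any set $A$ of $\ell\ge1$ consecutive grid points is a disjoint union of such groups, with at most two of each size. Therefore $|\mu(A)|\le C\ell/\log(e\ell)$.

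For nondecreasing $h$, the grid points sent to the $k$th mark of $\rho_J$ are consecutive. Let $\ell_k$ be their number, so that $\sum\ell_k\le2^J$. Considering separately $\ell\ge2^{b/4}$ and $1\le\ell<2^{b/4}$ shows that $b\ell/\log(e\ell)\le C(\ell+2^{b/2})$. Thus
$$\Big|\int\rho_J\circ h\,d\mu\Big|\le C\sum_k(\ell_k+2^{b_k/2})\le C2^J.$$
So $\|\rho_J\|\le C2^J$. Since $d\asymp\log J$, the proposition follows. $\square$
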